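# On the Depth and Size of Threshold Circuits with Sparse Activity

Claude

*Autonomous unpublished manuscript*

**The energy complexity of a threshold circuit is the expected number of its gates that fire. Uchizawa, Douglas, and Maass (2006) showed that a circuit with $m$ gates and $L$ states on a finite set of inputs can be restructured so that its energy complexity drops to about the entropy of these states. The new circuit may have about $L$ gates and depth about $m$. We ask how much of this cost is unavoidable. We prove that depth $O(\log L)$ suffices for an energy complexity linear in the entropy. At any fixed depth $d\ge3$, energy complexity $O(L^{1/\lfloor (d-1)/2\rfloor})$ can be reached, and for real-valued inputs this is optimal up to a constant factor. For Boolean inputs, the least depth of polynomial-size parity circuits with polylogarithmic energy complexity under the uniform distribution is $\Theta(\log n/\log\log n)$.**

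**The required size has a sharp transition near $\sqrt L$. On the one hand, $O(m^2\sqrt L\log L)$ gates suffice for an energy complexity linear in the entropy. On the other hand, there are real-valued examples with at most $L$ states for which every simulation with somewhat fewer than $\sqrt L$ gates has energy complexity almost $m/2$. Thus logarithmic entropy is the exact limit for a general polynomial-size simulation with sparse activity on finite real domains. A similar lower bound holds for Boolean inputs if the circuit has to tolerate a small amount of input noise.**

## 1 Introduction

Cortical computation is both sparse and fast. Spikes are so expensive that only a small fraction of neurons can be active at a time (Lennie, 2003). Yet a natural image can be classified within about 150 ms (Thorpe, Fize, & Marlot, 1996), which leaves time for only a few processing stages. Since the number of neurons is also limited, one would like to know how much time and hardware it takes to make a computation sparse.

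Uchizawa, Douglas, and Maass (2006) gave a framework for this question by introducing the energy complexity and the entropy of threshold circuits. They proved that a polynomial-size circuit with maximal entropy $O(\log n)$ can be simulated in polynomial size with an energy complexity near its entropy. That simulation is sequential. They also gave a simulation of depth 3, which need not be sparse. They posed the trade-off between energy and speed as an open problem. Their results also leave open whether the bound $O(\log n)$ on the entropy is needed.

Later work concentrated on the largest number of gates that fire on a single input. Uchizawa and Takimoto (2008) and Uchizawa (2020) proved size lower bounds for shallow circuits in which this number is small. Uchizawa, Nishizeki, and Takimoto (2010) showed that a circuit in which at most $e$ gates fire can be simulated in depth $2e+1$, but their simulation does not preserve sparse activity. Uchizawa and Abe (2021) proved that for disjointness, with polynomial size and weights, the product of $e$ and the depth must be $\Omega(n/\log n)$. Since disjointness has circuits of logarithmic entropy, this suggests a severe conflict between sparseness and speed.

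We return to the original measure, the expected number of firing gates, which is defined in section 2. In section 3 we show that for this measure the conflict largely disappears: logarithmic depth and logarithmic energy complexity can be achieved together. In section 4 we prove lower bounds, which match the construction at every fixed depth for real-valued inputs. In section 5 we turn to size. We reduce it from the number of circuit states to roughly the square root of that number. We then show that this cannot be improved, either for real-valued inputs or for noise-tolerant circuits with Boolean inputs. Section 6 lists the cases that remain open.

## 2 Definitions

A threshold gate with real weights $w_i$ and threshold $t$ *fires* (outputs 1) if $\sum_i w_ix_i\ge t$, and outputs 0 otherwise. A threshold circuit $C$ is a sequence of gates $g_1,\dots,g_m$. Each gate may receive the circuit input $X\in\mathbb R^n$ and the outputs of earlier gates. The output gate is $g_m$, and $size(C)=m$. The *layer* of a gate is the largest number of gates on a path that ends in it, and $depth(C)$ is the largest layer. We write $\log$ for $\log_2$.

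Let $D\subseteq\mathbb R^n$ be a finite domain, for example $\{0,1\}^n$, and let $Q$ be a distribution on $D$. The *state* of $C$ on $X$ is $(g_1(X),\dots,g_m(X))$, and the *energy* of $C$ on $X$ is the number of 1's in this state. We write $EC_Q(C)$ for the expected energy and $EC_{\max}(C)$ for the largest energy on $D$. If $P(A)$ is the probability of state $A$, then the entropy of $C$ is

$$H_Q(C)=-\sum_A P(A)\log P(A).$$

If $C$ has $L$ states on $D$, then $H_Q(C)\le H_{\max}(C):=\log L$. A circuit *simulates $C$ on $D$* if it has the same output as $C$ for every $X\in D$.

We use three tools from Uchizawa et al. (2006).

- **Negation.** On a finite domain, the negation of a threshold function is a threshold function with the opposite weights.
- **Veto.** Let $\varphi_1,\varphi_2,\dots$ be affine functions of gate outputs that take only the values 0 and 1. A single gate can compute the conjunction of a threshold condition with the conditions $\varphi_i=1$. One subtracts $W\sum_i(1-\varphi_i)$ from its weighted sum, for a large $W$.
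- **The state tree.** The $L$ states of $C$ are the leaves of a binary tree $T$. Its internal nodes are the prefixes $(A_1,\dots,A_{i-1})$ of states that can be continued by both 0 and 1. Such a node has *index* $i$, and its *test* is the gate $g_i$ with the outputs of earlier gates frozen to this prefix. The test is a threshold function of $X$ and sends every $X\in D$ to one of the two children. Indices increase along every path. Following the tests from the root leads to the state of $C$ on $X$.

We give each leaf $\ell$ of $T$ the weight

$$w(\ell)=\tfrac12\bigl(P(\ell)+1/L\bigr). \tag{2.1}$$

These weights sum to 1. If $\ell(X)$ is the leaf reached by $X$, then $\log(1/w(\ell(X)))$ is at most $\log L+1$, and its expectation is at most $H_Q(C)+1$.

## 3 Construction of Fast Threshold Circuits with Sparse Activity

**Theorem 1.** *Let $C$ be a threshold circuit with $L\ge2$ states on a finite domain $D$, and let $Q$ be a distribution on $D$. Let $k$ be an integer with $1\le k\le\log L$, and set $r=L^{1/k}$. Then $C$ can be simulated on $D$ by a threshold circuit $C'$ with $size(C')\le2L$, $depth(C')\le 2k+1$, and*

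$$EC_Q(C')\le 4r\left(3+\frac{H_Q(C)}{\log r}\right)\le 4(k+3)L^{1/k}. \tag{3.1}$$

**Remark 1.** For $k=\lfloor\log L\rfloor$ we have $2\le r<4$, and hence

$$depth(C')\le 2H_{\max}(C)+1,\qquad EC_Q(C')\le 8H_Q(C)+48 .$$

So if $H_{\max}(C)=O(\log n)$, then polynomial size, logarithmic depth, and an energy complexity linear in the entropy are achieved together. For $k=1$ one obtains a simulation of depth 3. The theorem therefore interpolates, up to constants, between the two simulations of Uchizawa et al. (2006). By the result of Uchizawa and Abe (2021), it has no analog for $EC_{\max}$ with polynomial weights.

**Proof of Theorem 1.** The proof consists of lemmas 1 and 2. The sequential simulation has one gate for each internal node of $T$, and each gate waits for all its ancestors. We keep these gates but let them fire early, subject only to the vetoes that are already available. Lemma 1 shows that the result is still correct, and that every firing can be charged to a record in a certain linear order on the leaves. Lemma 2 shows that a random schedule produces few records. Sampling at geometrically increasing rates is a standard device in randomized geometric algorithms (Clarkson & Shor, 1989).

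Assign distinct times $t(\ell)>0$ to the leaves. Set $S_0=\emptyset$ and $S_j=\{\ell:t(\ell)\le r^j\}$ for $1\le j<k$, and let $S_k$ be the set of all leaves.

The *default child* of an internal node $v$ is the child whose subtree contains the earliest leaf below $v$. The other child is the *side child*, and its subtree is the *side subtree*. Let $\lambda(v)$ be the earliest leaf in the side subtree. The map $\lambda$ is injective, because the side child of $v$ is the highest node whose subtree has $\lambda(v)$ as its earliest leaf.

Node $v$ belongs to *round* $j$ if $\lambda(v)\in S_j\setminus S_{j-1}$. Thus its round is at most $j$ if and only if both of its subtrees meet $S_j$. A node of round $j$ is *old* if some leaf of $S_{j-1}$ lies below it, and *new* otherwise. Old nodes of round $j$ get *level* $2j-2$, and new nodes get level $2j-1$. All nodes of round 1 are new, so the levels range from 1 to $2k-1$.

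For each internal node $v$, the circuit $C'$ has a gate $g_v$ that fires if and only if both of the following hold:

(i) The test at $v$ sends $X$ to the side child.

(ii) For every proper ancestor $u$ of $v$ with a smaller level, $g_u$ fires if and only if $v$ lies in the side subtree of $u$.

For each leaf $\ell$ there is a gate that fires if and only if the equivalence in (ii) holds for $\ell$ and all its ancestors. The output gate is the OR of the gates for those states in which $C$ outputs 1. All these are threshold gates, by negation and veto. The size is $2L$, and the depth is at most $2k+1$.

Fix $X\in D$. Write $\ell\prec\ell'$ if the test at the lowest common ancestor of $\ell$ and $\ell'$ sends $X$ toward $\ell$. This is a linear order: it is the left-to-right order when the child chosen by $X$ is drawn on the left at every node. Its first element is $\ell(X)$. Let $N_j$ be the number of leaves in $S_j\setminus S_{j-1}$ that precede every leaf of $S_{j-1}$.

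**Lemma 1.** *On input $X$, the circuit $C'$ has the same output as $C$ and energy at most $2+\sum_{j=1}^kN_j$.*

**Proof.** If $S_j\neq\emptyset$, let $c_j$ be its first leaf under $\prec$. We claim:

($*$) If $v$ is an ancestor of $c_j$ of round at most $j$, then $g_v$ fires if and only if $c_j$ lies in the side subtree of $v$.

We use induction from the root. Ancestors of $v$ with a smaller level also have round at most $j$, so (ii) holds by the induction hypothesis. Both subtrees of $v$ meet $S_j$, so the test at $v$ sends $X$ toward $c_j$. This proves ($*$).

For $j=k$, ($*$) shows that the gate of the leaf $c_k=\ell(X)$ fires. Every other leaf gate is vetoed at its lowest common ancestor with $c_k$. Hence the output is correct, and at most two gates fire besides the $g_v$.

Now let $g_v$ fire, where $v$ has round $j$. Since $\lambda$ is injective, it suffices to show that $\lambda(v)$ is counted in $N_j$. This is clear if $S_{j-1}=\emptyset$. Otherwise let $u$ be the lowest common ancestor of $\lambda(v)$ and $c_{j-1}$. We must show that the test at $u$ sends $X$ toward $\lambda(v)$.

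The side subtree of $v$ does not meet $S_{j-1}$, so $u$ is $v$ or a proper ancestor of $v$. If $u=v$, we are done by (i). Assume $u\ne v$. Both subtrees of $u$ meet $S_j$, so $u$ has round at most $j$. If its round were smaller than $j$, then by ($*$) the output of $g_u$ would point toward $c_{j-1}$, and (ii) would fail for $v$.

So $u$ is an old node of round $j$. Its side subtree does not meet $S_{j-1}$, hence it does not contain $c_{j-1}$ and must contain $v$. Thus $v$ is new and has a larger level than $u$. By (ii), $g_u$ fires, and so the test at $u$ sends $X$ toward $\lambda(v)$. ∎

**Lemma 2.** *Let the times $t(\ell)$ be independent and exponentially distributed with rates $w(\ell)$. Then for every $X\in D$, with $q=w(\ell(X))$,*

$$E\sum_{j=1}^k N_j\le r+4r\left(1.2+\frac{\log(1/q)}{\log r}\right).$$

**Proof.** We have $E[N_1]=E|S_1|\le r$. Let $j\ge2$ and $\tau=r^{j-1}$, and let $V(\ell)\geq q$ be the total weight of $\ell$ and the leaves that precede it.

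A leaf $\ell$ is counted in $N_j$ only if all these leaves have times larger than $\tau$. This has probability $\exp(-\tau V(\ell))$. Given this event, $\ell$ lies in $S_j$ with probability at most $2w(\ell)r^j$. For $j<k$ this follows because the exponential distribution is memoryless, and for $j=k$ because $2w(\ell)L\ge1$. Therefore

$$E[N_j]\le 2r\tau\sum_\ell w(\ell)\exp(-\tau V(\ell))\le 2r\tau\exp(-\tau q/2)\int_0^\infty\exp(-\tau y/2)\,dy=4r\exp(-\tau q/2).$$

At most $\log(1/q)/\log r$ values of $j\ge2$ have $\tau q\le1$. Since $r\ge2$, the factors $\exp(-\tau q/2)$ for the other values sum to at most $\sum_{i\ge0}\exp(-2^i/2)<1.2$. ∎

We average over $X$, using $E\log(1/q)\le H_Q(C)+1$ and $r\ge2$. By lemmas 1 and 2, equation 3.1 holds in expectation over the times. Hence it holds for some choice of distinct times. This proves theorem 1. ∎

The same idea makes every sparse circuit fast, even if it has superpolynomially many states.

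**Theorem 2.** *Let $C$ have $m$ gates and satisfy $EC_{\max}(C)\le e$ on a finite domain $D$, where $e\geq1$ is an integer. Set $k=\lceil\log m\rceil$. For every distribution $Q$ on $D$, the circuit $C$ can be simulated on $D$ by a threshold circuit $C'$ with*

$$size(C')\le2em+1,\qquad depth(C')\le e(k+2)+1,\qquad EC_Q(C')\le(2k+3)\,EC_Q(C).$$

**Proof.** As in Uchizawa et al. (2010), we find the firing gates one after another. Phase $p=1,\dots,e$ produces gates $y_{p,i}$ that indicate whether $g_i$ is the $p$th firing gate of $C$.

Call $i$ a *candidate* in phase $p$ if two conditions hold. First, $p=1$ or phase $p-1$ found an index smaller than $i$. Second, $g_i$ fires when each earlier gate $g_{i'}$ is replaced by $\sum_{p'<p}y_{p',i'}$. These replacements are correct for all $i$ up to and including the $p$th firing gate. So that gate is the smallest candidate. If fewer than $p$ gates fire, there is no candidate.

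Choose independent uniform $\xi_i\in[0,1]$, and let the level of $i$ be the least integer $j\ge0$ with $\xi_i\le2^{j-k}$. A gate $z_{p,i}$ fires if and only if $i$ is a candidate and no $z_{p,i'}$ with $i'<i$ and a smaller level fires. The gate $y_{p,i}$ fires if and only if $i$ is the smallest index for which $z_{p,i}$ fires. The $z$-gate of the smallest candidate always fires, so the $y_{p,i}$ are correct. The output is the OR of the $y_{p,m}$. This gives the bounds on size and depth.

For each $j\ge1$, the $z$-gate of the smallest candidate of level less than $j$ fires, and it vetoes all later candidates of level $j$. So for fixed $X$ and $p$, the expected number of firing $z$-gates of level $j$ is at most

$$\sum_{a\ge0}2^{j-k}(1-2^{j-1-k})^a=2.$$

For level 0 it is at most $m2^{-k}\le1$. A phase thus has expected energy at most $2k+2$ if it finds a gate, and energy 0 otherwise. The output gate fires only if $g_m$ does. Averaging over $X$ and fixing the $\xi_i$ completes the proof. ∎

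## 4 On the Energy Complexity of Circuits with Small Depth

Theorem 1 spends two layers on each round. The next result shows that this is necessary.

**Theorem 3.** *Let $k\ge1$, $b\ge2$, and $S\ge1$ be integers. There are a finite domain $D$ of real vectors, a distribution $Q$ on $D$, and a threshold circuit $C$ with at most $10b^k$ gates and $L\le5b^k$ states on $D$, with the following property. Every threshold circuit $C'$ with $size(C')\le S$ and $depth(C')\le2k+2$ that simulates $C$ on $D$ satisfies*

$$EC_Q(C')\ge\frac b{8k}\ge\frac{L^{1/k}}{40k}.$$

**Theorem 4.** *There is a constant $c>0$ such that for $S\ge n\ge2$, every threshold circuit $C'$ of depth $d$ with at most $S$ gates that computes the parity of $n$ bits satisfies*

$$EC_{\mathrm{uniform}}(C')\ge \frac{c\,(n/\log S)^{1/(2d)}}{\log S}.$$

**Remark 2.** By theorems 1 and 3, the best general energy bound on finite real domains at a fixed depth $d\ge3$ is $\Theta(L^{1/\lfloor(d-1)/2\rfloor})$. Thus only every second layer helps. The size bound $S$ in theorem 3 is arbitrary, but $D$ depends on $S$ and contains numbers of very different magnitudes.

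Theorem 4 has a weaker exponent, but it concerns uniform Boolean inputs. Parity has a depth-2 circuit with $n+1$ states. Theorem 1 therefore gives polynomial size and polylogarithmic energy complexity in depth $O(\log n/\log\log n)$. By theorem 4, this order of depth is necessary.

For the proof of theorem 3, we first find inputs on which every gate sees only one sign. For $\mu\in(0,\infty)^n$ and $z\in\{-1,1\}^n$, write $\mu z=(\mu_1z_1,\dots,\mu_nz_n)$. Call $\mu$ *good* for a circuit if the following holds for every gate and every way of freezing the outputs of earlier gates: as a function of $z$, the output of the gate on $\mu z$ depends on at most one variable.

**Lemma 3.** *For all $n$, $S$, and $\varepsilon>0$ there is a finitely supported distribution of vectors $\mu$ such that for each circuit with $n$ inputs and at most $S$ gates, $\mu$ is good with probability at least $1-\varepsilon$.*

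**Proof.** Let $B$ and $N$ be large integers, and set $K=6nN$. Let $\mu_j=u_jK^{b_j}$, where the $b_j\in\{1,\dots,B\}$ and $u_j\in\{N+1,\dots,2N\}$ are uniform and independent.

Consider a gate whose input weights $w_j$ are not all 0, and set $s_j=|w_j|K^{b_j}$. Two nonzero numbers $s_j,s_{j'}$ have a ratio in $(1/K,K)$ with probability at most $2/B$. If this happens for no pair, let $s_j$ be the largest. The other inputs then contribute at most $2nNs_j/K=s_j/3$ in absolute value.

With earlier gates frozen, the gate thus tests whether $\pm u_j+\eta\ge\theta$. Here the sign is determined by $z_j$, we have $|\eta|\le1/3$, and $\theta$ does not depend on $u_j$ or $z$. The outcome depends only on $z_j$ unless $u_j$ is within $1/3$ of $|\theta|$. Given all the exponents, this exception has probability at most $1/N$.

So $\mu$ fails to be good with probability at most $Sn^2/B+S2^S/N$, which is at most $\varepsilon$ for large $B$ and $N$. ∎

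Fix a good $\mu$. We say that a gate *reads* $z_j$ on input $z$ if it depends on $z_j$ when the earlier gates are frozen to their actual outputs. Induction over the gates gives two properties.

**(R1)** Suppose $z'$ agrees with $z$ on all variables that are read on $z$ in layers less than $t$. Then these layers have the same outputs on $z$ and $z'$, and the layers up to $t$ read the same variables.

**(R2)** Suppose the variables in a set $U$ are uniformly random and the others are fixed. Evaluate the gates in order. A gate that is the first to read some variable of $U$ fires with probability $1/2$, given all earlier outputs. Hence the expected number of variables of $U$ that are read is at most twice the expected energy.

**Proof of Theorem 3.** Take a complete $b$-ary tree of height $k$. Each internal node has $b$ variables, one for each child, and each leaf has two variables. The function $f(z)$ is evaluated by a walk from the root. At an internal node, move to the first child whose variable is $+1$, and output 0 if there is none. At a leaf, output the XOR of its two variables.

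This is a binary decision tree with $4b^k+(b^k-1)/(b-1)\le5b^k$ leaves, whose tests are signs of inputs. Let $C$ be its sequential simulation, that is, the circuit of section 3 with condition (ii) imposed for all ancestors. It has at most $10b^k$ gates, and its state is determined by the leaf of the decision tree.

Choose a uniformly random path $v_0,\dots,v_k$ from the root of the $b$-ary tree to a leaf, and an independent uniform assignment $Z_0$. For $0\le i<k$ define:

- $Z_i'$ is $Z_i$ with all variables of $v_i$ set to $-1$.
- $Z_{i+1}$ is $Z_i'$ with the variable $\zeta_i$ that points from $v_i$ to $v_{i+1}$ set to $+1$.

Let $Q$ be the distribution of $\mu z$, where $\mu$ is drawn from lemma 3 with $\varepsilon=1/2$, and $z$ is independently one of the $2k$ assignments $Z_i,Z_i'$ ($0\le i<k$), chosen uniformly. Let $D$ be the support of $Q$. For each $\mu$ that can occur, $D$ contains $\mu z$ for all $z$.

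Let $C'$ be as in the theorem, and fix a $\mu$ that is good for it. Let $e_i$ and $e_i'$ be its expected energies on $Z_i$ and $Z_i'$. Let $U_i$ be the set of variables in the subtree of $v_i$, including those of $v_i$. Consider the following events:

- $G_i$: on $Z_i$, no variable of $U_i$ is read in layers up to $2i$.
- $B_i$: on $Z_i$, the variable $\zeta_i$ is read.
- $B_i'$: on $Z_i'$, some variable of $U_{i+1}$ is read.

Given $v_i$, the child $v_{i+1}$ is independent of $Z_i$ and $Z_i'$. The variables of $v_i$ are uniform in $Z_i$, and the variables strictly below $v_i$ are uniform in $Z_i'$. So (R2) gives $\Pr[B_i]\le2e_i/b$ and $\Pr[B_i']\le2e_i'/b$.

The event $G_0$ always holds. Suppose that $G_i$ holds and that neither $B_i$ nor $B_i'$ does. The assignments $Z_i$, $Z_i'$, and $Z_{i+1}$ differ only in variables of $v_i$. By (R1), the same variables are read on all three in layers up to $2i+1$, and $\zeta_i$ is not among them. Now $Z_i'$ and $Z_{i+1}$ differ only in $\zeta_i$. By (R1) again, the same variables are read on these two in layers up to $2i+2$, and none of them is in $U_{i+1}$. So $G_{i+1}$ holds.

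But $G_k$ is impossible. If it holds, vary the two variables of $v_k$ in $Z_k$. The gates in layers up to $2k$ stay constant. Each gate in layer $2k+1$ depends on at most one of the two variables, and so is an affine function of them. The output of $C'$ is then a threshold function of the two variables, whereas $f$ is their XOR.

Hence one of the events $B_i,B_i'$ always occurs, and $\sum_i 2(e_i+e_i')/b\ge1$. The expected energy given $\mu$ is $\sum_i(e_i+e_i')/(2k)\ge b/(4k)$. Since $\mu$ is good with probability at least $1/2$, the theorem follows. ∎

**Proof of Theorem 4.** We apply the argument of Kane (2014) for intersections of halfspaces layer by layer. A random sample of gates removes the inputs with high activity. A related random thinning is used by Qin, Yao, Zhao, and Zhou (2026).

Write the inputs as $X\in\{-1,1\}^n$. For disjoint sets $U,V$ of inputs, let $\Gamma(U,V)$ be $2^{-n}$ times the number of cube edges between them. Let $\sigma_g\in\{-1,1\}^n$ be the vector of signs of the input weights of gate $g$, with 0 counted as positive. Set

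$$M(X)=\max_g|\sigma_g\cdot X|,\qquad M(U)=2^{-n}\sum_{X\in U}M(X),\qquad \Phi(U)=\Gamma(U,U^c)+M(U).$$

The standard maximal inequality for sums of random signs gives $\Phi(\{-1,1\}^n)\le R:=\sqrt{2n\ln(2S)}$.

Let $H$ be the halfspace on which $g$ fires when the earlier gates are frozen in some way. In the sum $\sum_{X\in U\cap H}\sigma_g\cdot X$, the two ends of an edge inside $U\cap H$ cancel. An edge that leaves $U\cap H$ contributes $\pm1$, and it contributes $+1$ if it leaves $H$. Hence

$$\Gamma(U\cap H,U\setminus H)\le\Gamma(U\cap H,U^c)+M(U\cap H). \tag{4.1}$$

Rearranging gives $\Phi(U\setminus H)\le\Phi(U)$.

Let $e=EC_{\mathrm{uniform}}(C')\ge1/2$. Mark each gate independently with probability $1/(4e)$, and set $K=\lceil4e\ln(16nS^2)\rceil$. Let $Y_t$ be the set of inputs on which no marked gate in layers up to $t$ fires. Let $\eta_t$ be the fraction of inputs that lie in $Y_t$ and make more than $K$ gates of layer $t$ fire.

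Over the random marking, $E[1-\Pr(Y_d)]\le1/4$ and $E[\eta_t]\le1/(16nS^2)$. Since $d\le S$, the sum of $1-\Pr(Y_d)$ and $4nS\sum_t\eta_t$ has expectation at most $1/2$. Fix a marking for which this sum is at most $1/2$.

Partition $Y_t$ into cells according to the outputs of layers up to $t$, and let $\Phi_t$ be the sum of $\Phi$ over the cells. On a cell $A$ of $Y_{t-1}$, each gate $g$ of layer $t$ acts as a halfspace $H_g$. Removing the marked halfspaces one at a time shows that $A'=A\cap Y_t$ satisfies $\Phi(A')\le\Phi(A)$. By equation 4.1, splitting $A'$ into cells increases the sum of $\Phi$ by at most

$$2\sum_g\bigl(\Gamma(A'\cap H_g,A'^c)+M(A'\cap H_g)\bigr).$$

Inputs on which at most $K$ gates of layer $t$ fire contribute at most $2K\Phi(A')$ to this expression. Each other input contributes at most $4nS\,2^{-n}$. Hence $\Phi_t\le(2K+1)\Phi_{t-1}+4nS\eta_t$, and so $\Phi_d\le(2K+1)^d(R+1/2)$.

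Parity is constant on every cell of $Y_d$, so no such cell contains an edge. Therefore $\Phi_d\ge n\Pr(Y_d)\ge n/2$. The claim follows because $2K+1=O(e\log S)$. ∎

## 5 On the Size of Circuits with Sparse Activity

If the entropy is superlogarithmic, one gate for each state is too expensive. We now show that far fewer gates suffice, and then that polynomially many do not.

**Theorem 5.** *Let $C$ be a threshold circuit with $m$ gates and $L\ge2$ states on a finite domain $D$, and let $Q$ be a distribution on $D$. Then $C$ can be simulated on $D$ by a threshold circuit $C'$ with $size(C')=O(m^2\sqrt L\log L)$, $depth(C')\le2m+2$, and*

$$EC_Q(C')\le2H_Q(C)+4,\qquad EC_{\max}(C')\le2H_{\max}(C)+4.$$

For the lower bound, let $C_n$ be the following circuit. Its first $n$ gates test whether $x_i\ge0$. Then $\lfloor\log n\rfloor+1$ gates compute the binary digits of the sum of these outputs, starting with the most significant one. The output is the last digit, which is the parity of the number of nonnegative inputs.

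For $0<\rho\le1/2$, call a circuit a *$\rho$-tolerant parity circuit* if it agrees with $C_n$ on every input within distance $\rho$ of $\{-1,1\}^n$ in the maximum norm.

**Theorem 6.**

*(a) For every $\delta>0$ there is a $c$ with the following property. For all $S\ge n\ge c$ there is a distribution $Q$ on a set $D\subseteq\mathbb R^n$ of at most $cS^2\log S$ points, such that every threshold circuit $C'$ with at most $S$ gates that simulates $C_n$ on $D$ satisfies*

$$EC_Q(C')\ge(1/2-\delta)\,size(C_n).$$

*(b) There is a constant $c$ with the following property. For all $S\ge n\ge2$ there is a distribution $Q$ on at most $cS^2\log S$ points of $\{-1,1\}^n$, such that for $0<\rho\le1/2$, every $\rho$-tolerant parity circuit $C'$ with at most $S$ gates satisfies*

$$EC_Q(C')\ge\frac{\rho n}{256\log(S+1)}.$$

*In both cases $C_n$ has at most $cS^2\log S$ states on the support of $Q$. The depth and the weights of $C'$ are unrestricted.*

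**Remark 3.** Let $h=h(n)$ satisfy $h/\log n\to\infty$ and $h=o(n)$. By theorem 5, on a finite domain every polynomial-size circuit with $H_{\max}\le h$ can be simulated with energy $O(h)$ by $2^{(1/2+o(1))h}$ gates.

Now apply theorem 6(a) with $S=\lfloor2^{h/2}/h\rfloor$. For large $n$ it gives a domain on which $H_{\max}(C_n)\le h$, but on which $S$ gates cannot push the energy complexity below $(1/2-\delta)\,size(C_n)$. This is essentially the trivial bound. Any circuit $C$ can be brought to energy complexity at most $size(C)/2+1$ by negating the non-output gates that fire with probability above $1/2$.

Hence, on finite real domains, the hypothesis $H_{\max}=O(\log n)$ of Uchizawa et al. (2006) cannot be replaced by any bound that grows faster than $\log n$.

**Proof of Theorem 5.** The circuit keeps a guess for the state of $C$ and fires only when the guess has to be corrected. The guess is stored as a pair of numbers of size about $\sqrt L$, and the table of states is stored in the weights. Tables of this kind are classical in the synthesis of threshold circuits (Lupanov, 1973). To make corrections cheap, we number the states by intervals of rounded length, as in ancestry labelings of trees (Dahlgaard, Knudsen, & Rotbart, 2015).

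In this proof, the default child of a node of $T$ is the child whose subtree has the larger weight under equation 2.1, with ties broken arbitrarily. The path to a leaf $\ell$ then moves to a side child at most $\log(1/w(\ell))$ times.

Call a positive integer *short* if it has the form $a2^j$ with integers $a<2^{\lceil\log m\rceil+1}$ and $j\geq0$. Rounding an integer up to a short one multiplies it by at most $1+1/m$. Give each leaf length 1. Give each internal node the sum of the lengths of its children, rounded up to a short integer. The root has length at most $(1+1/m)^mL<3L$. So all lengths lie in a set $\Lambda$ of $O(m\log L)$ integers.

Let $\Delta(v)$ be the length of the default child of $v$. Let $N(\ell)$ be the sum of $\Delta(v)$ over the nodes $v$ at which the path to $\ell$ moves to the side child. By induction, the leaves of a subtree receive distinct numbers in an interval whose length is that of its root. So the $N(\ell)$ are distinct and less than $3L$. With $p=\lceil\sqrt{3L}\rceil$, a leaf is determined by the residues of its number modulo $p$ and $p+1$.

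Let $\ell_i$ be the leaf reached by following $X$ at nodes of index at most $i$, and default children afterward. Then $N(\ell_0)=0$ and $\ell_m=\ell(X)$. Suppose that $\ell_{i-1}$ has an ancestor $v$ of index $i$ whose test sends $X$ to the side child. Then $N(\ell_i)=N(\ell_{i-1})+\Delta(v)$. In all other cases $\ell_i=\ell_{i-1}$.

We build $C'$ in steps $i=1,\dots,m$. Before step $i$ we have affine functions $\alpha_a$ ($a\in\mathbb Z_p$) and $\beta_b$ ($b\in\mathbb Z_{p+1}$) of the gates built so far. They are the indicators of the two residues of $N(\ell_{i-1})$. Initially they are constants.

Fix $a\in\mathbb Z_p$, $\Delta\in\Lambda$, and $\sigma\in\{-1,1\}$. Call $b$ *admissible* if there is a leaf with residues $(a,b)$ that has an ancestor $v$ of index $i$ such that $\Delta(v)=\Delta$ and the side child of $v$ corresponds to $g_i=(1+\sigma)/2$.

Let $W_i$ be the vector of input weights of $g_i$. For admissible $b$, the test at $v$ sends $X\in D$ to the side child if and only if $\sigma W_i\cdot X\ge\theta_b$, for a suitable $\theta_b$. For other $b$, choose $\theta_b$ so large that this inequality never holds on $D$. We add the gates

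$$u_{a,\Delta,\sigma}=[\alpha_a=1]\wedge\Bigl[\sigma W_i\cdot X\ge\sum_b\theta_b\beta_b\Bigr],\qquad u'_{b,\Delta}=[\beta_b=1]\wedge\Bigl[\sum_{a,\sigma}u_{a,\Delta,\sigma}\ge1\Bigr].$$

If $\ell_i=\ell_{i-1}$, none of them fires. Otherwise exactly one gate of each kind fires, and its subscripts give the old residue and the increment. So the new indicators are

$$\alpha_a+\sum_{\Delta,\sigma}(u_{a-\Delta,\Delta,\sigma}-u_{a,\Delta,\sigma})\qquad\text{and}\qquad\beta_b+\sum_\Delta(u'_{b-\Delta,\Delta}-u'_{b,\Delta}).$$

These are again affine functions of gate outputs, so keeping the guess costs no energy.

After step $m$, add one gate for each $a$. It fires if $\alpha_a=1$ and $\beta_b=1$ for some $b$ such that $(a,b)$ belongs to a state with output 1. The output gate is the OR of these gates.

There are $m|\Lambda|(3p+1)+p+1$ gates in at most $2m+2$ layers. The energy on $X$ is at most $2\log(1/w(\ell(X)))+2$. The energy bounds now follow from equation 2.1. ∎

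The proof of theorem 6 uses two further lemmas. The first turns any hard distribution into a hard distribution of low entropy. It is in the spirit of the small hard input sets of Lipton and Young (1994).

**Lemma 4.** *For every $\varepsilon>0$ there is a $c$ with the following property. Let $S\ge n\ge2$, and let $Q_0$ be a finitely supported distribution on $\mathbb R^n$. Then there is a distribution $Q$ on at most $cS^2\log S$ points of its support with $|Q(F)-Q_0(F)|\le\varepsilon$ for all events $F$ of the two forms "$C'$ has energy larger than $a$" and "$C'$ disagrees with $C_n$." Here $a$ is arbitrary, and $C'$ is any threshold circuit with at most $S$ gates.*

**Proof.** A feedforward architecture with $N$ threshold gates and $W$ parameters has VC dimension $O(W\log N)$ (Baum & Haussler, 1989). Events of the first form are computed by the fully connected architecture with $S+1$ gates, which has $O(S^2)$ parameters. Events of the second form are symmetric differences of sets computed by this architecture with one fixed set. So both classes have VC dimension $O(S^2\log S)$.

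For a class of VC dimension $v$, a sample of $O_\varepsilon(v)$ independent points estimates all probabilities within $\varepsilon$, with probability at least $2/3$ (Vapnik & Chervonenkis, 1971). Let $Q$ be the empirical distribution of a sample that works for both classes. ∎

The second lemma is a convex version of the limit vectors that are used for depth-3 lower bounds (Håstad, Jukna, & Pudlák, 1995; see also Korten, 2026).

**Lemma 5.** *Let $0<\rho\le1/2$. Let $Y\subseteq\{-1,1\}^n$ consist of more than $2^{n-\rho n/32}$ points of the same parity. Then the convex hull of $Y$ contains a point within distance $\rho$, in the maximum norm, of a cube point of the other parity.*

**Proof.** Set $\gamma=\rho/4\le1/8$. For a cube point $y$, let

$$F(y)=\sum_{X\in Y}\gamma^{\mathrm{dist}(X,y)},$$

where dist is the Hamming distance. Let $\pi_y$ be the distribution on $Y$ that is proportional to these terms, and let $q_j(y)$ be the probability under $\pi_y$ that $X_j\ne y_j$. If $y^j$ is $y$ with coordinate $j$ flipped, then

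$$q_j(y)\le\gamma\,F(y^j)/F(y). \tag{5.1}$$

Let $z$ maximize $F$, and suppose that $F(z^j)<F(z)/2$ for all $j$. Then $q_j=q_j(z)<\gamma/2$. Now $\ln F(z)$ equals the entropy of $\pi_z$, in natural units, plus $\ln\gamma\cdot\sum_jq_j$. By subadditivity, this entropy is at most $\sum_jq_j(1+\ln(1/q_j))$. Since $q(1+\ln(\gamma/q))$ increases for $q\le\gamma$, we get

$$\ln F(z)\le\sum_jq_j\bigl(1+\ln(\gamma/q_j)\bigr)\le\tfrac12(1+\ln2)\gamma n<0.85\,\gamma n.$$

But $F(z)$ is at least the average of $F$, which is $2^{-n}|Y|(1+\gamma)^n$. So

$$\ln F(z)>\Bigl(\frac{15}{16}-\frac{\ln2}8\Bigr)\gamma n>0.85\,\gamma n,$$

a contradiction.

Hence $F(z^j)\ge F(z)/2$ for some $j$. One of $z$ and $z^j$ has the parity opposite to that of $Y$. Call it $y$. By equation 5.1, $q_i(y)\le2\gamma$ for all $i$. So the mean of $\pi_y$ is within distance $4\gamma=\rho$ of $y$. ∎

**Proof of Theorem 6.** (a) We may assume $\delta<1/2$. Set $\varepsilon=\delta/5$. Let $Q_0$ be the distribution of $\mu z$, with $\mu$ from lemma 3 and $z$ uniform. Take $Q$ from lemma 4, and let $D$ be its support. If $C'$ has at most $S$ gates and simulates $C_n$ on $D$, then it errs with probability at most $\varepsilon$ under $Q_0$.

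Fix a good $\mu$, and consider the assignments $z$ on which some variable is not read. Flipping the first unread variable leaves the computation unchanged and changes the parity. So $C'$ errs on exactly half of these assignments. Hence the event that $\mu$ is good and some variable is unread has probability at most $2\varepsilon$.

By (R2) and Hoeffding's inequality, the event that $\mu$ is good, all variables are read, and the energy is at most $(1/2-\varepsilon)n$ has probability at most $\exp(-2\varepsilon^2n)$. For large $n$, the energy therefore exceeds $(1/2-\varepsilon)n$ with probability at least $1-4\varepsilon$ under $Q_0$, and at least $1-5\varepsilon$ under $Q$. So $EC_Q(C')\ge(1/2-4\varepsilon)n$, which is at least $(1/2-\delta)\,size(C_n)$ for large $n$.

(b) Let $Q_0$ be uniform on $\{-1,1\}^n$, and take $Q$ from lemma 4 with $\varepsilon=1/4$. Set $\kappa=\rho n/32$ and $a=\kappa/(2\log(S+1))$.

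The real inputs on which $C'$ assumes a given state form a convex set, on which the output is constant. By lemma 5 and tolerance, every state has probability at most $2^{-\kappa}$ under $Q_0$. At most $(S+1)^a=2^{\kappa/2}$ states have energy at most $a$. So if $\kappa\ge2$, the energy exceeds $a$ with probability at least $1/2$. If $\kappa<2$, the same holds because $a<1$ and the output gate fires on half of the inputs.

Under $Q$ this probability is at least $1/4$, and hence $EC_Q(C')\ge a/4$. ∎

**Remark 4.** The square root is also the right scale in part (b). Let $Q$ be supported on $L\geq2$ cube points, and apply theorem 5 to $C_n$ on this support. Its tests can be taken as $x_i\ge0$ and $-x_i\ge0$, and the vetoes can be made strong enough for all inputs in $[-2,2]^n$.

Add $2np$ gates, indexed by $(i,a,\sigma)$, that detect a difference between the sign of $x_i$ and the final guess. If one of them fires, it enables a copy of $C_n$ that supplies the output instead. The result is a $1/2$-tolerant parity circuit with $O(n^2\sqrt L\log L)$ gates. The added gates are silent on the support of $Q$, so its energy complexity is $O(\log L)$.

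## 6 Discussion

In this letter, we have examined what it costs to reduce the energy complexity of a threshold circuit to the level of its entropy. The cost in time is small. Gates can fire before all their vetoes are available, provided that the schedule gives few of them the chance to fire in vain. The cost in hardware is large. It grows like the square root of the number of states, and for real-valued inputs smaller circuits may save essentially nothing. Low entropy alone therefore does not guarantee that a computation has a sparse implementation of moderate size.

Several cases remain open. For Boolean inputs, our size lower bound needs noise tolerance, although $\rho=n^{-0.99}$ already gives a polynomial energy bound. We have not proved it for circuits that are only required to be correct on the cube itself. By lemma 4, it would suffice to replace $C_n$ by a polynomial-size circuit all of whose polynomial-size simulations have high energy with constant probability under some Boolean distribution.

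In addition, the low entropy in theorem 6 comes from a randomly chosen set of inputs. It is open whether a circuit that has few states on the whole cube can be equally hard to make sparse. We also do not know whether the exponent in theorem 3 is optimal for Boolean inputs, or whether the depth of theorem 1 and the size of theorem 5 can be achieved together with energy complexity $O(H_Q(C)+1)$.
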